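\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\trans}{^\top}

\begin{document}

\title{A Direct Proof of Exact Recovery in\\
Generalized Tensor Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Manuscript, January 2027}{}
\maketitle

\begin{abstract}
Compressive sensing (CS) reconstructs a sparse signal from a small
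number of linear measurements. For a tensor, the measurements can be
taken with one small matrix per mode. Friedland, Li and Schonfeld
showed that if each matrix has the null space property, then a sparse
tensor is recovered exactly by a serial method (GTCS-S) and by a
parallelizable method (GTCS-P). Their proof for GTCS-P is by
contradiction, with an unfolding and a rank decomposition at each step
of an induction over the modes. In this paper, we give a direct proof.
Although $\ell_1$-minimization is nonlinear, in each mode it agrees
with a single matrix on all the vectors that the method passes to it.
Exact recovery then follows from three equalities. The proof covers
every order, every admissible decomposition and mode-dependent
sparsity levels, and it relies on no outside result beyond elementary
linear algebra. It also gives an error bound for inexact
decompositions.
\end{abstract}

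\section{Introduction}\label{sec:intro}
Sparsity allows a signal to be determined by far fewer linear
measurements than it has entries. This is the subject of compressive
sensing (CS) \cite{CRT,Donoho}. The standard decoder selects, among
the vectors that fit the measurements, the one of least $\ell_1$ norm.
It succeeds on all $s$-sparse vectors exactly when the measurement
matrix has the null space property (NSP) of order $s$ \cite{CDD,FR}.

Images and videos have several modes, and it is natural to measure each
mode with its own matrix. One line of work treats the result as a
vector problem whose matrix is a Kronecker product. Jokar and Mehrmann
\cite{JM} related the spark, coherence and restricted isometry
constants of such a product to those of its factors, and Duarte and
Baraniuk \cite{KCS} developed Kronecker compressive sensing. Another
line of work also decodes the modes separately. Sidiropoulos and
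Kyrillidis \cite{MWCS} fit a low-rank model to the compressed tensor
and then decompress its factors. More recently, He and Joseph
\cite{HJ} studied two-stage decoding under structured sparsity.

Generalized Tensor Compressive Sensing (GTCS), due to Friedland, Li
and Schonfeld \cite{FLS}, belongs to the second line. The main result
of \cite{FLS} is that the NSP in each mode guarantees exact recovery
by two procedures. The serial one, GTCS-S, decodes fibers one mode
after another, and its analysis is short. The parallelizable one,
GTCS-P, writes the measurements as a sum of rank-one tensors, decodes
every factor independently, and adds up the results. Here there is
something to explain: the decomposition is not unique and the decoder
is nonlinear, yet the sum is always the original tensor. The proof in
\cite{FLS} assumes a nonzero error and removes the measurement
matrices from it one at a time, using unfoldings and rank
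decompositions. The later account with Bernal \cite[Theorem~6]{FLSB}
argues in the same way, and we know of no simpler proof in the
literature.

We compute the output instead. Every vector to be decoded in mode $j$
lies in the image of one subspace of sparse vectors. On that image the
decoder inverts a linear map, so it acts as a matrix $L_j$. Decoding
the factors of the measurement tensor $\cY$ therefore produces
$\cY\times_1L_1\cdots\times_dL_d$, whichever decomposition is used,
and this is the original tensor.

The ingredients are familiar. That left inverses pass to tensor
products is a case of the mixed-product rule \cite{HoJo}, and
inverting a measurement matrix on a known support is the usual oracle
estimator of CS. The closest formula we know is that of Caiafa and
Cichocki \cite[Theorem~III.1]{CC}, who rebuild a tensor of low
multilinear rank by multiplying its compression by one matrix per
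mode. Their proof contains our matrices $L_j$ in the case where the
number of measurements in each mode equals the rank in that mode. They
obtain these matrices from additional measurements, and use neither
sparsity nor $\ell_1$-minimization. Our contribution is to observe
that the decoders of GTCS apply such matrices implicitly, and that
this proves the theorem. The algorithms and
Theorems~\ref{thm:Smat}--\ref{thm:P} are those of \cite{FLS}.

Section~\ref{sec:background} fixes notation and verifies the
elementary facts that we use. Section~\ref{sec:gtcs} proves the
recovery theorems, Section~\ref{sec:comparison} compares the argument
with the earlier one, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}
We write vectors in bold, matrices as capitals and tensors as
calligraphic capitals, and we put $[N]=\{1,\ldots,N\}$. An array is
$s$-sparse if at most $s$ of its entries are nonzero.

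\subsection{Multilinear algebra}
Let $\cX=[x_{\alpha_1,\ldots,\alpha_d}]\in
\R^{N_1\times\cdots\times N_d}$.

\begin{definition}[Outer product]
The tensor $\ba_1\circ\cdots\circ\ba_d$ has the entry
$\prod_j(\ba_j)_{\alpha_j}$ in position $(\alpha_1,\ldots,\alpha_d)$.
\end{definition}

\begin{definition}[Mode-$j$ fiber]
Letting $\alpha_j$ run while the other indices stay fixed gives a
vector in $\R^{N_j}$, called a mode-$j$ fiber of $\cX$. The span of
these fibers is denoted by $R_j(\cX)$. For a matrix, $R_1$ is the
column space and $R_2$ is the row space.
\end{definition}

\begin{definition}[Mode-$j$ product]
The tensor $\cX\times_jA$ results from replacing each mode-$j$ fiber
$\bv$ of $\cX$ by $A\bv$. We abbreviate
$\cX\times_1A_1\cdots\times_dA_d$ to $(A_1,\ldots,A_d)\cdot\cX$. In
whatever order the products are taken, its entry in position
$(\beta_1,\ldots,\beta_d)$ is
\begin{equation}\label{eq:entry}
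\sum_{\alpha_1,\ldots,\alpha_d}
(A_1)_{\beta_1\alpha_1}\cdots(A_d)_{\beta_d\alpha_d}\,
x_{\alpha_1,\ldots,\alpha_d}.
\end{equation}
\end{definition}

This product is linear in $\cX$ and obeys three standard rules:
\begin{gather}
(A_1,\ldots,A_d)\cdot(\ba_1\circ\cdots\circ\ba_d)
\qquad\qquad\nonumber\\
\qquad\qquad=A_1\ba_1\circ\cdots\circ A_d\ba_d,\label{eq:rankone}\\
(B_1,\ldots,B_d)\cdot\big((A_1,\ldots,A_d)\cdot\cX\big)
\qquad\qquad\nonumber\\
\qquad\qquad=(B_1A_1,\ldots,B_dA_d)\cdot\cX,\label{eq:compose}\\
R_j\big((A_1,\ldots,A_d)\cdot\cX\big)\subseteq A_jR_j(\cX).
\label{eq:fibers}
\end{gather}
Indeed, for an outer product the sum \eqref{eq:entry} factors, which
gives \eqref{eq:rankone}. Hence \eqref{eq:compose} holds for outer
products, and these span all tensors. Finally, fixing $\beta_k$ for
all $k\ne j$ in \eqref{eq:entry} leaves $A_j$ applied to a linear
combination of mode-$j$ fibers of $\cX$, which gives
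\eqref{eq:fibers}.

If $\cX$ is $s$-sparse, its nonzero entries involve at most $s$ values
of the index $\alpha_j$, and all mode-$j$ fibers vanish outside these
positions. In that case,
\begin{equation}\label{eq:sparse}
\text{every vector in $R_j(\cX)$ is $s$-sparse.}
\end{equation}

\subsection{Compressive sensing}
A matrix $U\in\R^{m\times N}$ has the property NSP$_s$ if
$\|\bh_S\|_1<\|\bh_{S^c}\|_1$ for every nonzero $\bh\in\ker U$ and
every $S\subseteq[N]$ with $|S|\le s$. Here $\bh_S$ is $\bh$ with its
entries outside $S$ set to zero. (For $s\le N$ it suffices to test
$|S|=s$, as is done in \cite{FLS}.) The next lemma is classical
\cite{CDD,FR}, and we include its usual proof.

\begin{lemma}\label{lem:nsp}
If $U$ has NSP$_s$ and $\bv$ is $s$-sparse, then $\bv$ is the only
minimizer of $\|\bz\|_1$ subject to $U\bz=U\bv$.
\end{lemma}
\begin{IEEEproof}
Let $S$ be the support of $\bv$. For nonzero $\bh\in\ker U$, we have
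$\|\bv+\bh\|_1\ge\|\bv\|_1-\|\bh_S\|_1+\|\bh_{S^c}\|_1>\|\bv\|_1$.
\end{IEEEproof}

\section{Generalized tensor compressive sensing}\label{sec:gtcs}
All statements in this section have the same hypotheses. The tensor
$\cX\in\R^{N_1\times\cdots\times N_d}$ is $s$-sparse, the matrix
$U_j\in\R^{m_j\times N_j}$ has NSP$_s$ for each $j\in[d]$, and the
measurements are
\begin{equation}\label{eq:Y}
\cY=\cX\times_1U_1\cdots\times_dU_d=(U_1,\ldots,U_d)\cdot\cX.
\end{equation}
The mode-$j$ decoder is
\begin{equation}\label{eq:decoder}
\Delta_j(\bb)=\arg\min\{\|\bz\|_1:\ \bz\in\R^{N_j},\ U_j\bz=\bb\},
\end{equation}
and we call it well defined at $\bb$ if there is exactly one
minimizer. For each method we give the matrix case
$Y=U_1XU_2\trans$ first, as an illustration. The proofs for tensors do
not depend on it.

\subsection{Serial recovery (GTCS-S)}
The argument of \cite{FLS} for this method needs no simplification.
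It is given there for matrices, and we write it out for all $d$ for
completeness.

\begin{theorem}\label{thm:Smat}
Let $d=2$. Applying $\Delta_1$ to the columns of $Y$, and then
$\Delta_2$ to the rows of the result, gives $X$. Every minimizer along
the way is unique and $s$-sparse.
\end{theorem}
\begin{IEEEproof}
The columns of $XU_2\trans$ and the rows of $X$ are $s$-sparse by
\eqref{eq:sparse}. By Lemma~\ref{lem:nsp}, the first step returns
$XU_2\trans$ and the second returns $X$.
\end{IEEEproof}

\begin{theorem}[GTCS-S]\label{thm:S}
Start from $\cY$ and, for $j=1,\ldots,d$ in turn, apply $\Delta_j$ to
all mode-$j$ fibers of the current tensor. Every minimizer along the
way is unique and $s$-sparse, and the final tensor is $\cX$.
\end{theorem}
\begin{IEEEproof}
Put $\cZ_j=(I,\ldots,I,U_{j+1},\ldots,U_d)\cdot\cX$, so that
$\cZ_0=\cY$, $\cZ_d=\cX$ and $\cZ_{j-1}=\cZ_j\times_jU_j$. The
mode-$j$ fibers of $\cZ_j$ are $s$-sparse by \eqref{eq:fibers} and
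\eqref{eq:sparse}. By Lemma~\ref{lem:nsp}, step $j$ turns $\cZ_{j-1}$
into $\cZ_j$.
\end{IEEEproof}

The same proof gives the relaxed form stated in \cite{FLS}, which
assumes only that the mode-$j$ fibers of $\cZ_j$ are $s_j$-sparse and
that $U_j$ has NSP$_{s_j}$, for $j\in[d]$.

\subsection{Parallelizable recovery (GTCS-P)}
We begin with the observation that each decoder is linear where it is
used.

\begin{lemma}\label{lem:linear}
For each $j\in[d]$ there is a matrix $L_j\in\R^{N_j\times m_j}$ such
that
\begin{equation}\label{eq:L}
\Delta_j(U_j\bv)=\bv=L_jU_j\bv\quad\text{for all }\bv\in R_j(\cX).
\end{equation}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:sparse} and Lemma~\ref{lem:nsp}, $\Delta_j(U_j\bv)$ is
well defined and equals $\bv$. In particular, the linear map
$U_j:R_j(\cX)\to U_jR_j(\cX)$ has an inverse. This inverse is linear,
and we take for $L_j$ any linear extension of it to $\R^{m_j}$.
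\end{IEEEproof}

The matrices $L_j$ depend on the unknown $\cX$. This does no harm,
since they occur only in the proof.

\begin{theorem}\label{thm:Pmat}
Let $d=2$ and $Y=B_1B_2\trans$, where $B_1$ and $B_2$ have
$K=\operatorname{rank}Y$ columns. Let $W_j$ result from applying
$\Delta_j$ to each column of $B_j$. Every minimizer is unique and
$s$-sparse, and $X=W_1W_2\trans$.
\end{theorem}
\begin{IEEEproof}
The span of the $K$ columns of $B_j$ contains the $K$-dimensional
space $R_j(Y)$, so it equals $R_j(Y)\subseteq U_jR_j(X)$. By
\eqref{eq:L} and \eqref{eq:sparse}, the minimizers are unique and
$s$-sparse, and $W_j=L_jB_j$. Hence
$W_1W_2\trans=L_1YL_2\trans=(L_1U_1)X(L_2U_2)\trans=X$.
\end{IEEEproof}

\begin{theorem}[GTCS-P]\label{thm:P}
Take any decomposition
\begin{equation}\label{eq:dec}
\cY=\sum_{i=1}^K\bb_i^{(1)}\circ\cdots\circ\bb_i^{(d)},
\qquad\bb_i^{(j)}\in R_j(\cY).
\end{equation}
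Then each $\bw_i^{(j)}=\Delta_j(\bb_i^{(j)})$ is well defined, lies in
$R_j(\cX)$ and is $s$-sparse, and
\begin{equation}\label{eq:rec}
\cX=\sum_{i=1}^K\bw_i^{(1)}\circ\cdots\circ\bw_i^{(d)}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:fibers}, $\bb_i^{(j)}=U_j\bv$ for some $\bv\in R_j(\cX)$.
By \eqref{eq:L}, $\bw_i^{(j)}$ is this $s$-sparse vector $\bv$, and it
equals $L_j\bb_i^{(j)}$. Rules \eqref{eq:rankone} and
\eqref{eq:compose} now give
\begin{align}
\sum_{i=1}^K\bw_i^{(1)}\circ\cdots\circ\bw_i^{(d)}
&=(L_1,\ldots,L_d)\cdot\cY\nonumber\\
&=(L_1U_1,\ldots,L_dU_d)\cdot\cX\nonumber\\
&=\cX,\label{eq:main}
\end{align}
where the last equality holds because, by \eqref{eq:L}, $L_jU_j$
leaves every mode-$j$ fiber of $\cX$ unchanged.
\end{IEEEproof}

Sparsity entered only through \eqref{eq:sparse}, one mode at a time.
The proof therefore also gives the relaxed form stated in \cite{FLS},
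which assumes only that the vectors in $R_j(\cX)$ are $s_j$-sparse and
that $U_j$ has NSP$_{s_j}$, for $j\in[d]$. In fact, \eqref{eq:rec}
holds for any decoders that satisfy $\Delta_j(U_j\bv)=\bv$ on
$R_j(\cX)$.

A decomposition \eqref{eq:dec} always exists. If $Q_j$ is a projection
onto $R_j(\cY)$, then $\cY=(Q_1,\ldots,Q_d)\cdot\cY$, and expanding in
the standard basis gives
$\cY=\sum y_{\beta_1,\ldots,\beta_d}\,
Q_1\be_{\beta_1}\circ\cdots\circ Q_d\be_{\beta_d}$.
The theorem applies equally to the more economical decompositions
that \cite{FLS} obtains by successive singular value decompositions.

\subsection{Reconstruction from an inexact decomposition}
It is suggested in \cite{FLS} that GTCS-P may be run on a low-rank
approximation of $\cY$. The computation \eqref{eq:main} bounds the
resulting error, provided that the factors stay in $R_j(\cY)$. Let
$\hat\cY$ be any sum of outer products with such factors, and let
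$\hat\cX$ be obtained by decoding them. Suppose that $\cX\ne0$, and
let $\sigma_j>0$ be the minimum of $\|U_j\bv\|_2$ over the unit
vectors $\bv\in R_j(\cX)$. Then
\begin{equation}\label{eq:error}
\|\cX-\hat\cX\|_F\le
\frac{\|\cY-\hat\cY\|_F}{\sigma_1\cdots\sigma_d}.
\end{equation}
To see this, choose the extension $L_j$ that vanishes on the
orthogonal complement of $U_jR_j(\cX)$. Its spectral norm is
$1/\sigma_j$. The first equality in \eqref{eq:main} applies to
$\hat\cY$ as well, so
$\cX-\hat\cX=(L_1,\ldots,L_d)\cdot(\cY-\hat\cY)$. The mode-$j$ product
with $L_j$ multiplies the norm of each mode-$j$ fiber, and hence the
Frobenius norm, by at most $1/\sigma_j$. This proves
\eqref{eq:error}.

Arbitrary measurement noise can move the factors out of
$U_jR_j(\cX)$, and then Lemma~\ref{lem:linear} does not apply. The
informal estimates for that setting in \cite[Section~III-C]{FLS} are
separate from the exact recovery theorems, and we do not treat them.

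\section{Comparison with the earlier proof}\label{sec:comparison}
Both proofs of Theorem~\ref{thm:P} use the facts in
Section~\ref{sec:background} and the injectivity of $U_j$ on
$R_j(\cX)$. They differ in what comes after.

The proof in \cite{FLS,FLSB} notes that the output $\cZ$ has the same
measurements as $\cX$, supposes that $\cZ\ne\cX$, and starts an
induction over the modes. Step $j$ unfolds $\cX-\cZ$ in mode $j$,
locates the row and column spaces of the unfolding, and takes a rank
decomposition of it. It then gathers the remaining measurement
matrices into a Kronecker product, cancels $U_j$ by a linear
independence argument, and folds the result back into a tensor. After
$d$ steps a contradiction is reached.

Here injectivity is used once per mode, on vectors, to define $L_j$,
and \eqref{eq:main} replaces the whole induction. The proof needs no
error tensor, unfolding, Kronecker product, rank decomposition or
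argument by contradiction. It also shows why the choice of
decomposition is immaterial: the tensor $(L_1,\ldots,L_d)\cdot\cY$ in
\eqref{eq:main} does not involve that choice.

\section{Conclusion}\label{sec:conclusion}
GTCS recovers a sparse tensor through small $\ell_1$ problems in the
individual modes. We proved its exact recovery theorems under the
original hypotheses, including their mode-dependent forms. The proof
for the parallelizable method rests on the fact that an exact decoder
is linear on the image of a subspace of sparse vectors. From this
point of view the two methods evaluate the same expression,
$\cY\times_1L_1\cdots\times_dL_d$: GTCS-S does so one mode at a time,
and GTCS-P one rank-one term at a time.

\end{document}
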